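# Depth-Free Unrolling for Large-Scale Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level problems are commonly solved by unrolling $T$ steps of an inner solver. The forward-gradient method (FG)²U does this in memory independent of $T$, but its convergence bound grows exponentially with $T$. In this paper, we introduce **S**oft-**M**in **U**nrolling (**SMU**), which has the same memory cost and parallel structure. It finds a $(\delta,\epsilon)$-Goldstein stationary point in $O(N^2(\Delta/\delta\epsilon)^3)$ unrolls, where $N$ is the meta dimension and $\Delta$ is the expected gap at a randomly perturbed initialization. The bound contains neither $T$ nor any Lipschitz, smoothness or growth constant, even inside a logarithm. It holds for every measurable meta objective that is bounded below. For small $\delta$, the same theorem recovers the rate of (FG)²U.

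We prove that the new bound is optimal up to an absolute constant. On smooth gradient-descent unrolls of polynomial depth, every randomized algorithm needs as many queries, even if each query returns exact derivatives of all orders. We also show that $\delta=0$ forces $2^{\Omega(T)}$ queries.

## 1 Introduction

In bi-level optimization, a meta parameter $\phi\in\mathbb R^N$ is judged through the solution $\theta\in\mathbb R^M$ of an inner problem:
$$\min_\phi f(\theta^*(\phi),\phi)\quad\text{s.t.}\quad\theta^*(\phi)\in\arg\min_\theta g(\theta,\phi).$$
Hyperparameter tuning, meta learning and data condensation all have this form. In practice $\theta^*$ is replaced by the result of $T$ training steps, which are differentiated in reverse or forward mode [2, 3].

Deep unrolls raise two difficulties. The first is memory, which Shen et al. [1] address with (FG)²U. The second is sensitivity: meta gradients can grow exponentially with $T$, and so does the convergence bound in [1]. Experiments suggest that function values are then more useful than exact gradients [4, 5].

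In this paper, we propose **SMU**, which removes the depth from the convergence bound and keeps the memory advantage. Our main theorem drops both regularity assumptions of [1, Theorem 3.4] and contains its rate as a special case. A matching lower bound shows that, in the worst case, derivatives do not help on sufficiently deep unrolls.

| Method | Criterion | Cost | Growth in $T$ | Memory |
|---|---|---|---|---|
| (FG)²U [1] | gradient norm | $NL_h\Delta/\epsilon^2$ | exponential | linear |
| Randomized smoothing [10] | Goldstein | $NG_h^2\Delta/(\delta\epsilon^3)$ | exponential | linear |
| Cutting planes [8] | Goldstein | $\frac{N\Delta}{\delta\epsilon}\log\frac{G_h}\epsilon\log\frac{L_h\delta}\epsilon$ | quadratic | $\Omega(N^2)$ |
| **SMU** | Goldstein | $N^2(\Delta/\delta\epsilon)^3$ | **none** | linear |
| **Lower bound, large $T$** | Goldstein | $N^2(\Delta/\delta\epsilon)^3$ | | unrestricted |

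*Table 1. Worst-case costs at a fixed initial gap. $G_h$ and $L_h$ are the Lipschitz and smoothness constants of the meta objective. Upper bounds count unrolls, except that [8] counts value and full-gradient evaluations. The first three rows need only the gap at the initial point.*

Section 2 reviews earlier guarantees. Section 3 presents SMU, its convergence (3.1), its optimality (3.2) and practical considerations (3.3). The proofs are in Appendix C.

## 2 Background

**Unrolled Bi-level Optimization.** As in [1], we minimize over $\mathbb R^N$ the function
$$h(\phi)=f(\theta_T(\phi),\phi),\qquad\theta_0=\Omega_0(\phi),\qquad\theta_t=\Omega_t(\theta_{t-1},\phi).$$
For gradient descent, $\Omega_t(\theta,\phi)=\theta-\eta_t\nabla_\theta g(\theta,\phi)$. An *unroll* is one forward pass through these steps. Throughout, $h$ is real-valued and Borel, $h_*=\inf h>-\infty$, $N\ge2$, and $B(\phi,\delta)$ is a closed Euclidean ball.

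**Forward Gradient Unrolling.** Assumptions 3.2 and 3.3 of [1] require $f,g$ to be $C$-Lipschitz and $L$-smooth, and each $\Omega_t$ to be $C_\Omega$-Lipschitz and $L_\Omega$-smooth. With $b$ directions per iteration and $\rho=b/N$, Theorem 3.4 of [1] gives $\mathbb E\|\nabla h\|^2\le\epsilon^2$ at a random iterate after
$$O\!\left(\frac{L_h(\mathbb E h(\phi_0)-h_*)}{\rho\epsilon^2}\right)\tag{1}$$
iterations.

**Weakness: Exponential Dependence on Depth.** The constant in [1] satisfies $L_h\ge LC_\Omega^{2T}$. For gradient descent, $C_\Omega>1$ as soon as $g$ has negative curvature in $\theta$ somewhere. Other analyses replace $NL_h$ by a trace norm of the Hessian [11, 12]. This improves the dependence on $N$ but leaves the exponential in $T$.

**Stationarity at a Given Resolution.** Say that $h$ *descends at rate $c\ge0$ along $u$* on a ball, where $\|u\|\le1$, if
$$h(y+su)\le h(y)-cs\quad\text{whenever $s\ge0$ and $y,y+su$ lie in the ball.}$$
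Let $\|\nabla h(\phi)\|_\delta$ be the supremum of such rates on $B(\phi,\delta)$. If $h$ is $C^1$, the minimax theorem gives
$$\|\nabla h(\phi)\|_\delta=\max_{\|u\|\le1}\min_{y\in B(\phi,\delta)}\langle-\nabla h(y),u\rangle=\operatorname{dist}\big(0,\operatorname{conv}\nabla h(B(\phi,\delta))\big).\tag{2}$$
Thus $\|\nabla h(\phi)\|_\delta\le\epsilon$ is the standard notion of $(\delta,\epsilon)$-Goldstein stationarity [6, 7]. It also implies that notion for locally Lipschitz $h$: take $u$ opposite to the shortest element of the Goldstein subdifferential. If $h$ is $L_h$-smooth, then (2) yields
$$\|\nabla h(\phi)\|\le\|\nabla h(\phi)\|_\delta+L_h\delta.\tag{3}$$
Appendix B discusses further related work.

## 3 SMU: Soft-Min Unrolling

We replace $h$ by a bounded function with the same descent directions. Fix a temperature $\Lambda>0$ and put $r=\delta/2$. Draw $\varrho$ uniformly from $[r/2,r]$ and then $\xi$ uniformly from $B(0,\varrho)$. Define
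$$W=e^{-(h-h_*)/\Lambda},\qquad\bar W(\phi)=\mathbb E\,W(\phi+\xi),\qquad\tilde h=h_*-\Lambda\log\bar W.$$
The function $\tilde h$ is a local soft minimum of $h$. For $1\le b\le N$, we estimate $\nabla\bar W(z)$ by
$$\hat g(z)=\frac1b\sum_{i=1}^b\frac N{2\varrho_i}\big(W(z+\varrho_iv_i)-W(z-\varrho_iv_i)\big)v_i,\tag{4}$$
where the $\varrho_i$ are independent copies of $\varrho$ and the $v_i$ are independent uniform unit vectors.

SMU increases $\bar W$ by the online-to-nonconvex scheme of Cutkosky, Mehta and Orabona [9]. It runs $K$ stages of $S$ iterations, each using $2b$ parallel unrolls (Algorithm 1 in Appendix A). The updates are unchanged if $W$ is multiplied by a positive constant, so $h_*$ need not be known.

### 3.1 Convergence

Let $G_h,L_h\in(0,\infty]$ be Lipschitz constants for $h$ and $\nabla h$. Either is set to $\infty$ if it is unknown or does not exist. We begin with the properties of the surrogate and the estimator.

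**Lemma 3.1.** *The function $\bar W$ is $C^1$ and $\mathbb E\hat g(z)=\nabla\bar W(z)$. The quantity $c(\phi):=\|\nabla\tilde h(\phi)\|_r$ satisfies $\|\nabla h(\phi)\|_\delta\le c(\phi)$. For all $z\in B(\phi,r)$,*
$$\mathbb E\|\hat g(z)\|^2\le\frac2{\rho\Lambda^2}\Big(c(\phi)+4\min\big\{L_h\delta,\ G_h,\ \sqrt N\Lambda/\delta\big\}\Big)^2.$$

We make a single assumption.

**Assumption 3.2.** $\mathbb E\,h(\phi_0+\xi)-h_*\le\Delta$.

The left side is the gap appearing in (1) when the initialization is $\phi_0+\xi$.

**Theorem 3.3 (Convergence).** *Let Assumption 3.2 hold, and let $\delta,\epsilon>0$ satisfy $\delta\epsilon\le\Delta$. Put*
$$\Gamma=\min\{L_h\delta,\ G_h,\ \sqrt N\Delta/\delta\}.$$
*Run SMU with $\Lambda=128\Delta$, $K=\lceil2^{10}\Delta/(\delta\epsilon)\rceil$ and $S=\lceil2^{37}\rho^{-1}(1+\Gamma^2/\epsilon^2)\rceil$. With probability at least $3/4$, its output satisfies*
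$$\|\nabla h(\bar\phi)\|_\delta\le\|\nabla\tilde h(\bar\phi)\|_{\delta/2}\le\epsilon.$$
*The number of iterations is*
$$KS=O\!\left(\frac\Delta{\rho\delta\epsilon}\Big(1+\frac{\Gamma^2}{\epsilon^2}\Big)\right).$$
*In particular, $O(N^2(\Delta/\delta\epsilon)^3)$ unrolls suffice, whatever $T$, $G_h$ and $L_h$ are.*

The second term of $\Gamma$ gives the rate of [10]. The first gives (1).

**Corollary 3.4.** *Let $h$ be $L_h$-smooth, $h(\phi_0)-h_*\le\Delta_0$ and $\epsilon^2\le L_h\Delta_0$. With $\delta=\epsilon/L_h$, SMU attains $\|\nabla h(\bar\phi)\|\le2\epsilon$ with probability at least $3/4$ in $O(L_h\Delta_0/(\rho\epsilon^2))$ iterations. Restarts and forward-mode gradient checks give $\mathbb E\|\nabla h(\bar\phi)\|^2\le6\epsilon^2$ at the same order of cost.*

**Remark 3.5.** When $G_h$ and $L_h$ grow exponentially, the depth-free term of $\Gamma$ is the smallest already at a depth logarithmic in $N$, $\Delta$ and $1/\delta$.

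### 3.2 Optimality

For the lower bounds, an algorithm may be randomized, has unlimited memory, and knows $T$, $f$ and $g$. A *query* at $\phi$ returns the values and the derivatives of all orders of $\theta_0,\dots,\theta_T$ and $h$ at $\phi$. One query therefore subsumes an iteration of reverse-mode unrolling, or of (FG)²U with any $b$.

Fix $g\in C_c^\infty(\mathbb R)$ with $g(\theta)=-\theta^2/2$ on $[-1,1]$. Call a problem *regular* if:

- $M=1$ and the inner solver is unit-step gradient descent on $g$;
- $\Omega_0$ is $C^\infty$, $1$-Lipschitz and $1$-smooth;
- $f$ is $C^\infty$, $O(\Delta+\epsilon)$-Lipschitz and $O(\epsilon^2/\Delta)$-smooth.

Regular problems satisfy the assumptions of [1] with constants independent of $N$ and $T$.

**Theorem 3.6 (Matching lower bound).** *There is an absolute constant $C_0$ with the following property. Put $Q^*=N^2\Delta^2\Delta_0/(\delta\epsilon)^3$, and suppose*
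$$C_0\delta\epsilon\le\Delta_0\le\Delta,\qquad N\ge C_0\log\frac\Delta{\delta\epsilon},\qquad T\ge C_0\big(Q^*\log Q^*+\log(2+1/\delta)\big).$$
*For every algorithm making at most $Q^*/C_0$ queries, there is a regular problem of depth $T$ with*
$$h(\phi_0)-h_*\le\Delta_0,\qquad\sup_{B(\phi_0,\delta)}h-h_*\le\Delta,$$
*on which $\|\nabla h(\bar\phi)\|_\delta>\epsilon$ with probability at least $3/4$.*

With $\Delta_0=\Delta$, this matches Theorem 3.3. Letting $\Delta$ grow with $\Delta_0$ fixed shows that no depth-free bound polynomial in $N$ can use only the gap at the single point $\phi_0$. The positive resolution $\delta$ is necessary as well.

**Theorem 3.7 (Zero resolution).** *Let $\Delta=\epsilon=1$, $T\ge C_0$ and $N\ge3T$. For every algorithm making at most $2^{T/4}$ queries, there is a regular problem of depth $T$ with $h(\phi_0)-h_*\le1$ on which $\|\nabla h(\bar\phi)\|>1$ with probability at least $3/4$.*

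### 3.3 Practical Considerations

**Choice of $b$.** As with (FG)²U, the iteration count is proportional to $1/b$ for $b\le N$, and the memory is $O(b(M+N))$.

**Size of $\Delta$.** For a nonnegative loss, one may take $\Delta$ to be the mean loss at perturbed initializations. There is also a worst-case estimate. For gradient descent with $C$-Lipschitz $f,g$ and $C_\Omega$-Lipschitz $\Omega_0$, we have $\|\theta_T-\theta_0\|\le C\sum_t\eta_t$. Hence Assumption 3.2 holds with
$$\Delta=h(\phi_0)-h_*+C(1+C_\Omega)\delta+2C^2\textstyle\sum_t\eta_t.$$
For bounded step sizes, the bound is then $O(T^3)$ in the depth even when expressed through the gap at $\phi_0$.

**Black-Box Inner Solvers.** SMU never differentiates $\Omega_t$. It therefore covers numerical solvers, sign-based optimizers and ReLU networks, for which $h$ may be discontinuous.

## 4 Conclusion

We have shown that the depth-free complexity of unrolled bi-level optimization is $\Theta(N^2(\Delta/\delta\epsilon)^3)$ once $N\gtrsim\log(\Delta/\delta\epsilon)$. It is attained with forward passes in linear memory, and exact derivatives cannot reduce it.

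**Limitations and future works.** For the ordinary gradient norm we recover (1) without improving it, and Theorem 3.7 rules out a subexponential bound. At moderate depth, cutting planes can use fewer queries at the price of more memory, and we do not determine the full trade-off. Any randomness of the inner solver is held fixed. The constants are not optimized, and we report no experiments.

## A Algorithm

**Algorithm 1 (SMU).** Input: $\phi_0,\delta,\Lambda,b,K,S$. Put $D=r/S$, and let $\Pi$ be the projection onto $B(0,D)$.

1. Draw $J$ uniformly from $\{0,\dots,K-1\}$.
2. For $k=0,\dots,K-1$:
   - Set $x_0=\phi_k$, $d_1=0$ and $A_0=0$.
   - For $s=1,\dots,S$:
     - set $x_s=x_{s-1}+d_s$ and draw $z_s$ uniformly on the segment $[x_{s-1},x_s]$;
     - compute $\hat g_s=\hat g(z_s)$ by (4), and set $A_s=A_{s-1}+\|\hat g_s\|^2$;
     - set $d_{s+1}=\Pi(d_s+D\hat g_s/\sqrt{A_s})$, with $0/0=0$.
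   - Set $\phi_{k+1}=x_S$.
3. Return $\bar\phi=\phi_J$.

## B Extended Discussion on Related Work

**Upper Bounds.** Guarantees beyond global Lipschitz continuity [13, 14] depend on the growth or local variation of subgradients. For unrolls, these quantities can again be exponential in $T$. Liu et al. [15] obtain the order $N^2\delta^{-3}\epsilon^{-3}$ for Lipschitz objectives observed with noise.

**Ingredients of SMU.** The spherical estimator comes from [16, 17], the conversion from [9], their combination from [10], and the adaptive step size from [18]. Exponential smoothing appears in [19, 20]. For bounded $h$, combining [9] and [16] already gives a bound in terms of the range of $h$. The new steps are the transfer of stationarity from $\tilde h$ to $h$ and a stopping argument showing that $\bar W$ stays large. Together they replace the range by the initial gap.

**Lower Bounds.** Kornowski [21] proves $\Omega(\delta^{-1}\epsilon^{-3})$ for zero-respecting first-order methods on Lipschitz functions. Xia and Yuan [22] prove bounds linear in $N$ for function-value oracles. Theorem 3.6 is quadratic in $N$ and permits all derivatives.

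Our hidden path is in the tradition of [23], and the level-by-level accounting follows [22, 24]. The factor $N^2$ is known for noisy convex problems [25], and bounding mutual information by Fisher information is standard [26]. The main new device is the reduction in C.5, which makes exact derivatives no more informative than noisy values without creating stationary points.

## C Proofs of Theoretical Results

Sections C.1 and C.2 prove the upper bounds. For the lower bounds, C.3 builds a hidden valley and C.4 shows that it is hard to follow with noisy values. Section C.5 passes to exact derivatives, and C.6 realizes the resulting functions as unrolls.

### C.1 Proof of Lemma 3.1

*Unbiasedness.* Let $V_N$ be the volume of the unit ball. The density of $\xi$ is
$$k(y)=\frac2r\int_{r/2}^r\frac{\mathbf 1\{\|y\|\le\varrho\}}{V_N\varrho^N}\,d\varrho.$$
It is Lipschitz and compactly supported. Its gradient is $-2y/(rV_N\|y\|^{N+1})$ for $r/2<\|y\|<r$, and zero almost everywhere else. Since $W$ is bounded, $\bar W$ is $C^1$, and polar coordinates give
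$$\nabla\bar W(z)=-\int W(z+y)\nabla k(y)\,dy=\mathbb E\Big[\frac N\varrho W(z+\varrho v)v\Big].$$
By the symmetry of $v$, this equals $\mathbb E\hat g(z)$.

*Transfer.* Suppose $h$ descends at rate $c$ along $u$ on $B(\phi,\delta)$. If $y,y+su\in B(\phi,r)$, then $W(y+\xi+su)\ge e^{cs/\Lambda}W(y+\xi)$. Averaging and taking logarithms shows that $\tilde h$ descends at rate $c$ on $B(\phi,r)$. Hence $\|\nabla h(\phi)\|_\delta\le c(\phi)$.

*Second moment.* Write one summand of (4) as $Yv$, and let $V=\mathbb EY^2$. For a unit vector $e$, Cauchy–Schwarz gives $\mathbb E[Y\langle v,e\rangle]\le\sqrt{V/N}$. Thus $\|\nabla\bar W(z)\|^2\le V/N$ and
$$\mathbb E\|\hat g(z)\|^2\le V/N+V/b\le2V/b.\tag{5}$$

Suppose $W-\langle a,\cdot\rangle$ is $\gamma$-Lipschitz on $B(\phi,\delta)$. For fixed $\varrho$, the function $Y/N-\langle a,v\rangle$ is odd and $\gamma$-Lipschitz in $v$. By the Poincaré inequality on the sphere, its second moment is at most $\gamma^2/(N-1)$. Therefore
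$$\sqrt V\le\sqrt N\,(\|a\|+\sqrt2\gamma).\tag{6}$$

We now have three bounds.

1. Since $0<W\le1$, we always have $\sqrt V\le N/r=2N/\delta$.
2. If $G_h<\infty$, use (6) with $a=0$ and $\gamma=G_h/\Lambda$.
3. If $L_h<\infty$, then $\|\nabla h\|^2\le2L_h(h-h_*)$. With $s=(h-h_*)/\Lambda$, it follows that almost everywhere
$$\|\nabla^2W\|\le e^{-s}(1+2s)L_h/\Lambda\le2L_h/\Lambda.$$
Use (6) with $a=\nabla W(\phi)$ and $\gamma=2L_h\delta/\Lambda$. By (3), $\|a\|\le(c(\phi)+L_h\delta)/\Lambda$, so $\sqrt V\le\sqrt N(c(\phi)+4L_h\delta)/\Lambda$.

Substituting these in (5) proves the lemma. ∎

### C.2 Proof of Theorem 3.3 and Corollary 3.4

Put $\epsilon'=\epsilon/512$.

**Lemma C.1.** *If a stage starts at $\phi$ with $\bar W(\phi)\ge1/2$, then*
$$\mathbb E\,\bar W(x_S)-\bar W(\phi)\ge\frac r\Lambda\Big(\frac{c(\phi)}8-3\epsilon'\Big).$$

*Proof.* Write $c=c(\phi)$, and let $u$ attain the maximum in (2) for $\tilde h$ on $B(\phi,r)$. Then
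$$\langle\nabla\bar W(z),u\rangle\ge\frac c\Lambda\bar W(z)\qquad\text{for }z\in B(\phi,r).\tag{7}$$
Moreover $h_*\le\tilde h(\phi+ru)\le\tilde h(\phi)-rc$, so $rc/\Lambda\le\log2$.

All $x_s$ and $z_s$ lie in $B(\phi,r)$. Let $\Sigma^2$ be the bound in Lemma 3.1, and put $\mathcal E=D\Sigma\sqrt S$. The choice of $S$ gives
$$\mathcal E\le\frac r\Lambda\sqrt{\frac2{\rho S}}\,(c+512\Gamma)\le\frac r\Lambda\Big(\frac c{32}+\epsilon'\Big)\le\frac1{16}.\tag{8}$$

For $\|d\|\le D$, nonexpansiveness of $\Pi$ gives
$$\langle\hat g_s,d-d_s\rangle\le\frac{\sqrt{A_s}}{2D}\big(\|d_s-d\|^2-\|d_{s+1}-d\|^2\big)+\frac{D\|\hat g_s\|^2}{2\sqrt{A_s}}.$$
Summed over $s\le n$, the two terms contribute at most $2D\sqrt{A_n}$ and $D\sqrt{A_n}$. By unbiasedness and the uniform choice of $z_s$, we also have $\mathbb E\langle\hat g_s,d_s\rangle=\mathbb E[\bar W(x_s)-\bar W(x_{s-1})]$. Since $\mathbb E\sqrt{A_n}\le\Sigma\sqrt S$, every fixed $d$ and $n\le S$ satisfy
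$$\mathbb E\,\bar W(x_n)-\bar W(\phi)\ge\sum_{s\le n}\mathbb E\langle\nabla\bar W(z_s),d\rangle-3\mathcal E.\tag{9}$$

First take $d=0$. As $\|\nabla\bar W\|\le\Sigma$ on the ball, we have $|\bar W(z_s)-\bar W(x_s)|\le D\Sigma\le\mathcal E$. Hence $\mathbb E\bar W(z_s)\ge1/2-4\mathcal E\ge1/4$.

Now take $d=Du$ and $n=S$. By (7), the right side of (9) is at least $rc/(4\Lambda)-3\mathcal E$. Apply (8). ∎

*Proof of Theorem 3.3.* Let $\kappa$ be the first $k<K$ with $\bar W(\phi_k)<1/2$, or $K$ if there is none. Assumption 3.2 and $e^{-s}\ge1-s$ give $\bar W(\phi_0)\ge1-\Delta/\Lambda$. On the other hand, $\mathbb E\bar W(\phi_\kappa)\le1-\frac12\mathbb P(\kappa<K)$.

The event $k<\kappa$ is determined when stage $k$ starts, so we may sum Lemma C.1 over these stages:
$$\frac12\mathbb P(\kappa<K)+\frac r{8\Lambda}\mathbb E\sum_{k<\kappa}c(\phi_k)\le\frac{\Delta+3rK\epsilon'}\Lambda\le\frac{7\Delta}\Lambda.$$
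Here $\Delta\le rK\epsilon'\le2\Delta$. Consequently
$$\mathbb P(\kappa<K)\le\frac7{64},\qquad\mathbb E\big[c(\phi_J)\mathbf 1\{J<\kappa\}\big]\le56\epsilon'=\frac{7\epsilon}{64}.$$
By Markov's inequality, $\mathbb P(c(\phi_J)>\epsilon)\le14/64<1/4$. Lemma 3.1 completes the proof. ∎

*Proof of Corollary 3.4.* Since $\mathbb E\xi=0$, smoothness shows that Assumption 3.2 holds with $\Delta=2\Delta_0$. Also $\Gamma\le\epsilon$. The first claim follows from Theorem 3.3 and (3).

For the second, make $2i+2$ independent runs at accuracy $2^i\epsilon$, for each $i\ge0$ with $4^i\epsilon^2\le L_h\Delta_0$. Compute the gradient at each output and at $\phi_0$, using $\lceil N/b\rceil$ forward-mode iterations each, and return the best point. The order of the cost is unchanged because $\sum_i(2i+2)4^{-i}<\infty$.

The best norm exceeds $2^{i+1}\epsilon$ with probability at most $16^{-i-1}$, and it never exceeds $\sqrt{2L_h\Delta_0}$. Its second moment is therefore at most $4\epsilon^2(1+\sum_i4^{-i-1})\le6\epsilon^2$. ∎

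### C.3 A Hidden Valley

In C.3–C.6 we use fresh notation, with points $x=(t,z)\in\mathbb R\times\mathbb R^n$. Write $[s]=\min\{1,\max\{0,s\}\}$.

Let $a_1,\dots,a_m$ be independent $\mathcal N(0,I/n)$ vectors, and let $\mathcal G$ be the event that all have norm at most $2$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le me^{-n/2}$. Centered balls have the largest Gaussian measure, and $\mathbb P(\|a_j\|^2\le\beta)\le(\beta e^{1-\beta})^{n/2}$ for $\beta<1$. Hence
$$\mathbb P(a_j\in B)\le e^{-n/4}\quad\text{for every fixed ball $B$ of radius }0.51.\tag{10}$$

Define the path and its radii by
$$q_j(t)=\sum_{i=1}^j[t-i]\,a_i,\qquad q=q_m,\qquad R_0=\tfrac12,\qquad R_j(t)=\tfrac12[t-j]\quad(j\ge1).$$
Note that $q_j(t)=q(\min\{t,j+1\})$, and that each $q_j$ is $2$-Lipschitz on $\mathcal G$. For $0\le j\le m$, let
$$H_j=\{x:\|z-q_j(t)\|<R_j(t)\},\qquad\psi_j=\Big[10^4\min\big\{R_j(t)-\|z-q_j(t)\|,\ j+1.01-t\big\}\Big].$$
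Finally, put $\psi=\max_j\psi_j$ and
$$F_{\rm in}=-t+\tfrac14\|z-q(t)\|,\qquad F_{\rm out}=1+|t|+\tfrac1{40}\|z\|,\qquad F=\psi F_{\rm in}+(1-\psi)F_{\rm out}.$$
Descent leads forward in $t$ inside the valley and back toward the start outside it.

**Lemma C.2.** *On $\mathcal G$, we have $F(0)=0$, $F\ge-m-2$ and $0\le F_{\rm out}-F\le6m$, and $F$ is $3\cdot10^5m$-Lipschitz. If $x\notin H_m$, then $F$ descends at rate $1/100$ on $B(x,10^{-4})$.*

*Proof.* Where $\psi>0$, we have $t<m+1.01$, $\|z-q(t)\|\le0.52$ and $\|z\|\le2m+0.52$. Hence $0<F_{\rm out}-F_{\rm in}\le6m$ there. The first claims follow, since $\psi(0)=1$ and $\psi$ is $3.5\cdot10^4$-Lipschitz.

Fix $x\notin H_m$ and put $w=z-q(t)$. Every $(t',z')\in B(x,10^{-4})$ satisfies
$$\|z'-q(t')-w\|\le3\cdot10^{-4}.\tag{11}$$

*Case 1: $\|w\|\le10^{-3}$.* Since $x\notin H_m$, we have $t\le m+1$. Take $j=0$ if $t\le1.005$. Otherwise take the $j\le m$ with $j+0.005<t\le j+1.005$. Throughout the ball, $j+1.01-t'\ge10^{-4}$.

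If $t'\le j+1$, then $R_j(t')\ge0.0024$ and $\|z'-q_j(t')\|\le0.0013$. If $t'>j+1$, then $R_j(t')=1/2$ and $\|z'-q_j(t')\|\le0.03$. Thus $\psi=1$ on the ball, and $F=F_{\rm in}$ descends at rate $1/2$ along $(1,0)$.

*Case 2: $\|w\|>10^{-3}$.* Put $u=(-\gamma,-w/\|w\|)$, with $\gamma=1/20$ if $t\ge1/2$ and $\gamma=0$ otherwise. We differentiate almost everywhere along segments of the ball in direction $u$. A vector within $\|w\|/2$ of $w$ makes an angle of at most $30^\circ$ with $w$. Therefore
$$\|z'-q_j(t')-w\|\le\tfrac12\|w\|\quad\Longrightarrow\quad\partial_u\|z'-q_j(t')\|\le-\tfrac12+2\gamma\le-\tfrac25.\tag{12}$$

By (11) and (12), $\partial_uF_{\rm in}\le-1/20$. If $t\ge1/2$, then $\partial_uF_{\rm out}\le-1/20+1/40$. If $t<1/2$, then $q=0$ on the ball and $\partial_uF_{\rm out}\le-1/80$.

We claim that $\partial_u\psi_j\ge0$ for every $j$. The second argument of the minimum defining $\psi_j$ is nondecreasing along $u$. So we need only consider points where the first argument lies in $(0,10^{-4})$ and $t'<j+1.01$.

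- If $t'\le j+1$, then (12) applies by (11).
- If $t'>j+1$, then $\|z'-q_j(t')\|>0.49$ and $\|z'-q_j(t')-w\|\le0.021$, so (12) applies again.

Since $\partial_uR_j\ge-1/40$, the claim follows. Consequently
$$\partial_uF=\psi\,\partial_uF_{\rm in}+(1-\psi)\,\partial_uF_{\rm out}+(F_{\rm in}-F_{\rm out})\,\partial_u\psi\le-\tfrac1{80},$$
because $\partial_u\psi=0$ almost everywhere on $\{\psi=0\}$. Normalizing $u$ finishes the proof. ∎

We will use two facts about what $F$ reveals. For $1\le j\le m$, let $\psi_{<j}=\max_{i<j}\psi_i$ and
$$F_j=\psi_{<j}\big(-t+\tfrac14\|z-q_j(t)\|\big)+(1-\psi_{<j})F_{\rm out}.$$

**(F1)** The function $F_j$ depends only on $a_1,\dots,a_j$, and $F_j(x)$ is $\frac14$-Lipschitz in $a_j$. Outside $H_j\cup\dots\cup H_m$, we have $F=F_j$. Indeed, there $\psi=\psi_{<j}$, and $\psi_{<j}>0$ forces $t<j+1$.

**(F2)** For $j\ge1$, the condition $x\in H_j$ forces $t>j$. Dividing by $[t-j]$ then confines $a_j$ to a ball of radius $1/2$ determined by $x,a_1,\dots,a_{j-1}$.

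### C.4 Hardness with Noisy Values

Let $\sigma\ge m$, and let $p(s)=\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$, with $p=0$ elsewhere. This density has a Lipschitz square root and Fisher information $\pi^2/\sigma^2$. Put
$$Q_0=\lfloor n^2\sigma^2/100\rfloor,\qquad Q=\lfloor mQ_0/2\rfloor.$$
Here and in C.5, assume $n\ge C_1\log(2\sigma)$ for a sufficiently large absolute constant $C_1$.

**Lemma C.3.** *Suppose an algorithm adaptively observes at most $Q$ values $F(x)+\zeta$, with independent noise $\zeta\sim p$. Then its output lies in $H_m$ with probability at most $0.14$.*

*Proof.* Fix the random seed. Consider an ideal game with a level $j$, initially $1$. When a submitted point, whether a query or the output, lies in $H_j$, the level rises by one. Each query is then answered by $F_j(x)+\zeta$, using the updated level. The game stops at level $m+1$.

*Skipping levels.* A *skip* occurs if a point lies in $H_i$ for some $i$ above the level at which it was submitted. While the level is below $i$, the game does not depend on $a_i$. By (F2) and (10), a skip has probability at most $(Q+1)me^{-n/4}\le0.01$. By (F1), the ideal and true answers agree until a skip occurs or the game stops. It remains to bound the probability that the ideal game passes all $m$ levels.

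*One level.* Call level $j$ *short* if it is passed after at most $Q_0$ answers at that level. Condition on $a_1,\dots,a_{j-1}$ and on the history up to entering level $j$. Then $a=a_j$ is still $\mathcal N(0,I/n)$.

Continue the algorithm for $Q_0$ answers $Y_k=F_j(x_k)+\zeta_k$ without changing the level, adding dummy queries if necessary. If the level is short, then the event
$$E=\{x_k\in H_j\text{ for some }k\le Q_0+1\}$$
occurs in this continuation.

The density of $Y$ given $a$ is $P(y\mid a)=\prod_kp(y_k-F_j(x_k))$, where $x_k$ depends only on $y_1,\dots,y_{k-1}$. Its square root is Lipschitz in $a$. The Gaussian logarithmic Sobolev inequality [27] states that $\operatorname{Ent}(\varphi^2)\le\frac2n\mathbb E\|\nabla\varphi\|^2$ for Lipschitz $\varphi$ under $\mathcal N(0,I/n)$. Apply it to $\varphi=\sqrt{P(y\mid\cdot)}$ and integrate over $y$:
$$I(a;Y)\le\frac1{2n}\,\mathbb E\Big\|\sum_{k\le Q_0}\frac{p'(\zeta_k)}{p(\zeta_k)}\nabla_aF_j(x_k)\Big\|^2\le\frac{Q_0\pi^2}{32n\sigma^2}\le\frac n{300}.$$
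The middle step uses (F1) and the fact that the summands are martingale differences.

If $a$ and $Y$ were independent, (F2) and (10) would bound the probability of $E$ by $(Q_0+1)e^{-n/4}\le e^{-n/8}$. Data processing for relative entropy, applied to the indicator of $E$, therefore gives
$$\mathbb P(E)\le\frac{I(a;Y)+\log2}{n/8}\le\frac1{16}.$$

*All levels.* The expected number of short levels is at most $m/16$. Passing all levels with $Q$ answers requires at least $m/2$ short ones. By Markov's inequality, this has probability at most $1/8$. ∎

### C.5 From Noisy Values to Exact Derivatives

Add two real coordinates and write $X=(x,y,v)\in\mathbb R^N$, where $N=n+3$. Put $\nu=Q^{-2Q}$ and $\zeta_0=-\sigma$. Draw independently:

- $\omega$ uniformly from $[0,1/N]^{N-1}$;
- $\tau_1,\tau_2$ uniformly from $[0,1)$;
- a label $\zeta_i\sim p$ for each nonzero integer $i$.

With $\lambda(X)=v+\langle\omega,(x,y)\rangle$, define
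$$\operatorname{cell}(X)=\Big\lfloor\frac{\lambda(X)}{\nu^3}+\tau_2\Big\rfloor,\qquad\operatorname{St}(X)=\nu\Big\lfloor\frac{F(x)+y}\nu+\tau_1\Big\rfloor-y,$$
$$h_0(X)=\operatorname{St}(X)+\zeta_{\operatorname{cell}(X)}.$$
The staircase satisfies $|\operatorname{St}-F|\le\nu$ and hides the derivatives of $F$. The labels act as noise.

Let $k_\mu$ be the product of $N$ copies of a fixed smooth even probability density, rescaled to have support in $[-\mu/\sqrt N,\mu/\sqrt N]$. Set $h_1=h_0*k_\mu$ with $\mu=\nu^4$, and put $\delta_1=5\cdot10^{-5}$.

**Lemma C.4.** *On $\mathcal G$, if $x\notin H_m$, then $\|\nabla h_1(X)\|_{\delta_1}\ge1/400$.*

*Proof.* Let $u$ be the direction from Lemma C.2, and put
$$U=\big(u,\ \tfrac1{200},\ -\langle\omega,(u,\tfrac1{200})\rangle\big).$$
Then $\|U\|\le2$. Along $U$ in $B(X,10^{-4})$, the function $\lambda$ is constant, $F+y$ is nonincreasing, and $-y$ decreases at rate $1/200$. So $h_0$ descends at rate $1/400$ along $U/2$. Convolution preserves this on $B(X,\delta_1)$, since $\mu\le\delta_1$. ∎

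**Lemma C.5.** *For every algorithm that queries $h_1$ and all its derivatives at most $Q-1$ times, there is a realization of $h_1$ for which $\mathcal G$ holds, $h_1(0)=-\sigma$, and the output satisfies $x\in H_m$ with probability at most $1/4$.*

*Proof.* Prepend the query $X_1=0$, and note that $h_0(0)=-\sigma$. Call a run *bad* if any of the following holds:

1. $\mathcal G$ fails.
2. For some query, $(F(x_k)+y_k)/\nu+\tau_1$ is within $10^6m\nu$ of an integer.
3. For some query, $\lambda(X_k)/\nu^3+\tau_2$ is within $4\nu$ of an integer.
4. Two queries in the same cell are more than $\nu^2$ apart.

Until the run turns bad, the floor in $\operatorname{St}$ is constant on $B(X_k,\nu^2)$ and the cell is constant on $B(X_k,2\mu)$. Hence $h_1(X)=h_0(X_k)-(y-y_k)$ near $X_k$. The derivatives in the reply are thus known in advance, and only its value $Y_k$ matters.

If $X_i$ is the first query in the cell of $X_k$ and $i<k$, then
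$$Y_k=Y_i-(y_k-y_i).\tag{13}$$
If the cell is new and $k>1$, then $Y_k$ is $\operatorname{St}(X_k)$ plus fresh noise with density $p$.

Let experiment A apply these rules throughout, whether or not the run is bad. It has the same law as the true run up to the first bad event. Let experiment B be the same, with $F(x_k)$ in place of $\operatorname{St}(X_k)$ for new cells. Shifting the unimodal density $p$ by at most $\nu$ changes it by at most $\nu/\sigma$ in total variation. So A and B differ by at most $Q\nu$ in total variation, jointly with $(a_j)_j,\omega,\tau_1,\tau_2$.

Experiment B is an algorithm of the kind in Lemma C.3, with $\omega$ and $\tau_2$ as internal randomness. Its output lies in $H_m$ with probability at most $0.14$. We now bound its bad events.

Event 1 has probability at most $0.01$. The transcript of B is independent of $\tau_1$, so event 2 has probability at most $2\cdot10^6mQ\nu$.

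For events 3 and 4, fix the $a_j$, the seed, and one noise value for each query number. The queries then depend on $(\omega,\tau_2)$ only through the pattern recording, for each $k$, the first query in the same cell. There are at most $Q^Q$ patterns, so we may take a union bound over $Q^Q$ fixed query sequences.

For a fixed sequence, event 3 has probability at most $8Q\nu$. Now consider two fixed queries more than $\nu^2$ apart, with difference $(d,d_v)\in\mathbb R^{N-1}\times\mathbb R$. Sharing a cell requires $|d_v+\langle\omega,d\rangle|\le\nu^3$. This forces $\|d\|\ge\nu^2/3$, so some $|d_i|\ge\nu^2/(3N)$. Conditioning on all coordinates of $\omega$ except the $i$th bounds the probability by $6N^2\nu$.

Since $m$ and $N^2$ are $O(Q)$, events 2–4 and the total variation error together contribute $O(Q^{Q+3}\nu)\le0.01$. Thus the true run is bad or ends in $H_m$ with probability at most $1/4$. Some realization of $h_1$ satisfies the same bound over the seed alone. For that realization, $\mathcal G$ holds and the first query is not bad, which gives $h_1(0)=-\sigma$. ∎

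### C.6 Proof of Theorems 3.6 and 3.7

**Lemma C.6.** *Let $\sigma\ge1$ and $0<\mu\le1$. Let $h_0$ be measurable with $|h_0-F_{\rm out}|\le8\sigma$, and put $h_1=h_0*k_\mu$. Suppose $9\alpha\sigma=\Delta$ and $\alpha/\ell=800\epsilon$. There is an absolute constant $C_2$ such that, if $2^T\ge C_2N^2\mu^{-2}(1+\ell^{-2})$, then*
$$h(\phi)=\alpha h_1(X),\qquad X=(\phi-\phi_0)/\ell,$$
*is the objective of a regular problem of depth $T$. The function $f$ does not depend on $h_0$, and a query is equivalent to a query to $h_1$ and its derivatives.*

*Proof.* Let $\bar h=\sqrt{\sigma^2+t^2}+\frac1{40}\sqrt{\sigma^2+\|z\|^2}$. It is $2$-Lipschitz, $\sigma^{-1}$-smooth and within $2\sigma$ of $F_{\rm out}$. Put
$$\beta=\frac{h_1-\bar h}{12\sigma}=\frac{(h_0-\bar h)*k_\mu+(\bar h*k_\mu-\bar h)}{12\sigma}.$$
Then $|\beta|\le1$. The first and second partial derivatives of $k_\mu$ have $L^1$ norm $O(N/\mu^2)$. Hence $\|\nabla\beta\|$ and $\|\nabla^2\beta\|$ are $O(N^2/\mu^2)$.

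Define
$$\Omega_0(\phi)=2^{-T}\beta(X),\qquad f(\theta,\phi)=\alpha\big(12\sigma\theta+\bar h(X)\big).$$
The condition on $T$ makes $\Omega_0$ $1$-Lipschitz and $1$-smooth. The function $f$ is $(12\alpha\sigma+2\alpha/\ell)$-Lipschitz and $\alpha/(\sigma\ell^2)$-smooth, as required.

Gradient descent on $g$ doubles any $\theta\in[-1,1]$. So the $i$th inner iterate is $2^{i-T}\beta(X)$, and $f(\theta_T,\phi)=\alpha h_1(X)$. Each iterate is a known multiple of $h_1-\bar h$, which proves the claim about queries. ∎

*Proof of Theorem 3.6.* Take
$$n=N-3,\qquad\ell=\delta/\delta_1,\qquad\alpha=800\epsilon\ell,\qquad\sigma=\frac\Delta{9\alpha},\qquad m=\Big\lfloor\frac{\Delta_0}{9\alpha}\Big\rfloor.$$
For large $C_0$, we have $1\le m\le\sigma$, $n\ge C_1\log(2\sigma)$, and $Q^*/C_0+1\le Q\le Q^*$.

On $\mathcal G$, the function of C.5 satisfies $|h_0-F_{\rm out}|\le6m+\sigma+1\le8\sigma$. Since $\log(1/\mu)=8Q\log Q$, the assumed depth suffices for Lemma C.6.

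Choose the realization given by Lemma C.5. We have $h_1\ge-m-\sigma-3$ everywhere, $h_1(0)=-\sigma$, and $h_1\le\sigma+3$ on $B(0,\delta_1)$. After scaling, the two gaps are at most $4\alpha m\le\Delta_0$ and $9\alpha\sigma=\Delta$.

With probability at least $3/4$, the output has $x\notin H_m$. Lemma C.4 then gives $\|\nabla h(\bar\phi)\|_\delta\ge\alpha/(400\ell)=2\epsilon$. ∎

*Proof of Theorem 3.7.* By adding unused coordinates, it suffices to treat $N=3T$. Take
$$n=N-1,\qquad m=\sigma=\lfloor2^{T/3}\rfloor,\qquad h_0=F,\qquad\mu=\delta_1,\qquad\alpha=\frac1{9m},\qquad\ell=\frac\alpha{800}.$$
For large $T$, Lemma C.6 applies on $\mathcal G$. By Lemma C.2, the initial gap is at most $1$, and $\|\nabla h\|\ge8$ whenever $x\notin H_m$.

Say that $x$ *approaches* $i$ if
$$\big\|z-a_1-\dots-a_{i-1}-[t-i]\,a_i\big\|\le0.51.$$
On $\mathcal G$, this holds whenever $B(x,2\mu)$ meets $H_i$.

Consider the ideal game that answers the $k$th query using $F_{2k}*k_\mu$. Its $k$th point depends only on $a_1,\dots,a_{2k-2}$ and the seed. For $i\ge2k$, applying (10) to $a_{i-1}$ shows that this point approaches $i$ with probability at most $e^{-n/4}$.

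Hence, with probability at least $1-m^2e^{-n/4}-me^{-n/2}\ge3/4$, the event $\mathcal G$ holds and no such approach occurs for any $k\le m/2$. In that case the ideal answers are the true ones by (F1). Since $2^{T/4}+1\le m/2$, the output also lies outside $H_m$. Averaging over the $a_j$ yields the required instance. ∎
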